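\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}_0}

\title{Dependent thinning specifications for multivariate count variables and Dynkin diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Integer autoregressive models for spatial counts describe each count, given all the others, as a thinning of its neighbours plus an independent innovation. Lu and Sun showed that on three interacting sites these conditionals are incompatible when the Bernoulli variables of the thinning are independent or have random coefficients. We ask what is gained by allowing arbitrary dependence among these variables. For models with a single thinning probability, we prove that a connected graph carries a solution with full support and finite means if and only if it is complete or a Dynkin diagram of type $\mathsf A$, $\mathsf D$ or $\mathsf E$. On a Dynkin diagram, a solution is obtained by attaching one independent shock to each positive root, and the classical trivariate reduction corresponds to $\mathsf A_2$. If the graph is not complete and the innovations have all moments, the probability must equal $1/2$, with exactly one exception: the value $2/3$ on the path with three sites. For identically distributed innovations and arbitrary probabilities, no infinite graph carries a solution, and the Dynkin diagrams are the only triangle-free graphs that do.

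\vspace{1em}
\noindent\textbf{Keywords}: conditional specification, dependent thinning, common shock model, root system, spatial count data.

\section{Introduction}

This paper determines the graphs on which counts can be specified conditionally by thinning. Since \cite{besag1974}, spatial models have often been built from the law of each $X_i$ given the vector $X_{-i}$ of all the other variables. Such laws cannot be chosen freely, because a joint distribution producing them may fail to exist [see \cite{arnold2001} for a survey]. For counts, an attractive choice is the integer autoregression
\begin{equation}\label{inar}
X_i\mid X_{-i}=_{(d)}\sum_{j\sim i}Bin(X_j,a_{ij})+\epsilon_i ,
\end{equation}
where $j\sim i$ runs over the neighbours of $i$ and all the terms are independent [see e.g.\ \cite{karlis2024}].

\cite{lusun2025} examined the compatibility of \eqref{inar}. On two sites, they showed that the only solution is the trivariate reduction $(N_0+N_1,N_0+N_2)$ with independent Poisson terms. Random thinning probabilities lead to the same reduction with negative binomial (NB) terms. On three interacting sites, both models have no solution (their Theorems 3 and 5). They also found that two natural trivariate versions of the Poisson reduction fail even to have linear conditional expectations (their Lemma 1).

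These results concern two particular ways of generating the Bernoulli variables behind the thinning, which we call \emph{coins}. Many other ways are used for time series [see e.g.\ \cite{joe1996,brannas2001,ristic2013}]. For random fields, \cite{weiss2026} have recently proposed a multilateral model in which only one randomly selected neighbour is thinned, and have left its existence open. Instead of testing such schemes one at a time, we ask: \emph{on which graphs is there any dependence among the coins that makes the specification compatible?}

Let $\Gamma$ be a connected graph with at least two sites. It may be infinite, but each site has finitely many neighbours. Let $a_{ij}\in(0,1)$ for $i\sim j$, and $a_{ij}=0$ otherwise. The \emph{dependent thinning model} is
\begin{equation}\label{model}
X_i\mid X_{-i}=_{(d)}S_i+\epsilon_i,\qquad S_i=\sum_{j\sim i}\sum_{k=1}^{X_j}Z_{ijk}.
\end{equation}
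Given $X_{-i}$, each coin $Z_{ijk}$ is Bernoulli with parameter $a_{ij}$. The joint law of the coins is unrestricted and may vary with the whole of $X_{-i}$. The innovation $\epsilon_i$ is a count variable independent of $X_{-i}$ and the coins.

We call a solution \emph{regular} if its means are finite, if $\PP(X_j=0\ \forall j\in\Lambda)>0$ for each finite set $\Lambda$, and if $\PP(\epsilon_i=1)>0$ for each $i$. The last two conditions hold whenever the finite-dimensional margins have full support. We call a regular solution \emph{light-tailed} if the innovations have finite moments of all orders.

The answer involves the \emph{Dynkin diagrams}. The diagram $\mathsf A_n$ is the path with $n$ sites. The others consist of three paths issuing from one site, with lengths $(1,1,n-3)$ for $\mathsf D_n$, $n\ge4$, and $(1,2,2)$, $(1,2,3)$, $(1,2,4)$ for $\mathsf E_6,\mathsf E_7,\mathsf E_8$. Our results are the following.

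\noindent $i)$ Suppose that all coins have the same probability $\alpha$. A regular solution exists for some $\alpha$ if and only if $\Gamma$ is complete or a Dynkin diagram. A light-tailed solution exists in exactly three situations: the complete graph on $n$ sites with $\alpha<1/(n-1)$, a Dynkin diagram with $\alpha=1/2$, and $\mathsf A_3$ with $\alpha=2/3$ (Theorem \ref{main}).

\noindent $ii)$ On a Dynkin diagram, the vector $\sum_\beta N_\beta\,\beta$ is a solution, where $\beta$ runs over the positive roots and the $N_\beta$ are i.i.d.\ counts. There is no other solution with symmetric thinning (Theorem \ref{unique}).

\noindent $iii)$ Suppose that the innovations are identically distributed and the $a_{ij}$ are arbitrary. Then only finite graphs carry regular solutions, and the triangle-free ones that do are again the Dynkin diagrams (Theorem \ref{iid}). In particular, the conditional distributions proposed by \cite{weiss2026} have no regular solution on $\mathbb Z^2$, and no other choice of coins can repair this.

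Two classical facts explain how Dynkin diagrams enter: they are the connected graphs with largest eigenvalue below $2$ \citep{smith1970}, and a simple reflection permutes all positive roots but one. The main work is to show that the probability $1/2$ is forced (Theorem \ref{three}). To the best of our knowledge, neither this restriction nor the link between root systems and conditional specifications has been observed before.

Section 2 turns compatibility into conditions on the logarithm of the probability generating function (pgf). Section 3 applies them to two and three sites. Section 4 gives the classification, Section 5 treats unequal probabilities, and Section 6 discusses what remains open. The two longer proofs are in the Appendix.

\section{Preliminaries: a compatibility criterion for model \eqref{model}}

Write $T_i(x)=\sum_{j\sim i}x_j$ and $\mu_i(x)=\sum_j a_{ij}x_j$. Under \eqref{model},
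\begin{equation}\label{weak}
X_i\mid X_{-i}=_{(d)}S_i+\epsilon_i,\qquad S_i\in\{0,\dots,T_i(X)\},\qquad \E[S_i\mid X_{-i}]=\mu_i(X),
\end{equation}
with $\epsilon_i$ independent of $(S_i,X_{-i})$. If $a_{ij}$ is the same for all neighbours $j$ of $i$, then \eqref{weak} is equivalent to \eqref{model} at site $i$: draw $S_i$ first, and then choose uniformly which $S_i$ of the $T_i(X)$ coins equal one.

Conditioning on zeros, as in \cite{lusun2025}, allows us to pass to subgraphs.

\begin{lm}\label{restrict}
Let $X$ be a regular solution and $\Lambda$ a finite connected set of sites. Given that $X_j=0$ for all $j\notin\Lambda$ adjacent to $\Lambda$, the vector $(X_i)_{i\in\Lambda}$ is a regular solution on the subgraph induced by $\Lambda$, with the same probabilities and innovations. Moreover, the matrix $A_\Lambda=(a_{ij})_{i,j\in\Lambda}$ has spectral radius less than $1$.
\end{lm}

\begin{proof}
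Let $i\in\Lambda$. The conditioning event has positive probability and is determined by $X_{-i}$. On this event, all the coins of site $i$ come from $\Lambda$. Averaging over the sites outside $\Lambda$ may change the joint law of the coins, but it preserves their margins and the independence of $\epsilon_i$. This proves the first claim. The mean vector $m$ of the restricted solution satisfies $m=b+A_\Lambda m$, where $b_i=\E[\epsilon_i]>0$. Thus $m>0$ and $A_\Lambda m<m$ in every coordinate, which proves the second.
\end{proof}

In the remainder of this section, the sites are $1,\dots,n$, with unit vectors $e_1,\dots,e_n$. For a count vector with $\PP(X=0)>0$, define the formal power series
$$
F(z)=\sum_{x\in\N^n}\frac{\PP(X=x)}{\PP(X=0)}z^x,\qquad \log F(z)=\sum_{x\neq0}\kappa(x)z^x .
$$
The coefficients $\kappa(x)$ may have either sign. Let $g_i(z_i)$ be the value of $F$ at $z_{-i}=0$, and let $F_i=F/g_i$. Then $\log F_i=\sum_{x_{-i}\ne0}\kappa(x)z^x$.

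\begin{lm}\label{criterion}
Representation \eqref{weak} holds at site $i$ if and only if:

\noindent (a) the coefficients of $F_i$ are non-negative;

\noindent (b) $\kappa(x)=0$ whenever $x_{-i}\neq0$ and $x_i>T_i(x)$;

\noindent (c) $\sum_{x_i}\big(x_i-\mu_i(x)\big)\kappa(x)=0$ for every $x_{-i}\ne0$.

\noindent In that case, $g_i$ is proportional to the pgf of $\epsilon_i$.
\end{lm}

\begin{proof}
Let $\mathcal R_i$ be the ring of formal series that contain only monomials $z^x$ with $x_i\le T_i(x)$. Each $x_{-i}$ allows finitely many $x_i$, so setting $z_i=1$ defines a ring homomorphism $\pi_i$ on $\mathcal R_i$. Since $\mu_i$ is linear, the rule $\Delta_iz^x=(x_i-\mu_i(x))z^x$ defines a derivation of $\mathcal R_i$.

Under \eqref{weak}, the law of $X_i$ given $X_{-i}=0$ is that of $\epsilon_i$. Hence $g_i$ and $F_i$ are positive multiples of the pgf's of $\epsilon_i$ and $(S_i,X_{-i})$. Conversely, under (a), the identity $F=g_iF_i$ shows that the coefficients of $F_i$ are summable, so $g_i$ and $F_i$ define such independent variables. Therefore \eqref{weak} is equivalent to (a) together with
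\begin{equation}\label{linear}
F_i\in\mathcal R_i,\qquad \pi_i\Delta_iF_i=0 .
\end{equation}
The ring $\mathcal R_i$ is closed under the formal logarithm and exponential, so the first condition in \eqref{linear} is (b). Further, $\pi_i\Delta_iF_i=(\pi_iF_i)(\pi_i\Delta_i\log F_i)$, and $\pi_iF_i$ has constant term $1$. So the second condition is (c).
\end{proof}

Our solutions will be common shock models. Let $R\subset\N^n\setminus\{0\}$ be a finite set with weights $c_\beta>0$. We call $R$ \emph{balanced} if these weights, used in place of $\kappa$, satisfy (b) and (c) for every $i$. Condition (c) then says that on each line parallel to $e_i$, other than the axis, the weighted average of $\beta_i$ equals $\mu_i(\beta)$. A condition of the same form, imposed along every vector of $R$, defines the trigonometric $\vee$-systems of \cite{feigin2009} in the theory of integrable systems.

\begin{lm}\label{shock}
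Let $R$ be balanced, and let $g$ be a pgf with $g(0)>0$ such that each $g^{c_\beta}$ is a pgf. If the $N_\beta$ are independent with pgf's $g^{c_\beta}$, then $X=\sum_{\beta\in R}N_\beta\,\beta$ satisfies \eqref{weak} at every site.
\end{lm}

\begin{proof}
The series $F_i$ is proportional to $\prod_{\beta_{-i}\ne0}g(z^\beta)^{c_\beta}$, which gives (a). If $\log(g(s)/g(0))=\sum_k\gamma_ks^k$, then $\log F=\sum_k\gamma_k\sum_\beta c_\beta z^{k\beta}$. Conditions (b) and (c) are linear in $\kappa$ and are preserved by the dilation $\beta\mapsto k\beta$, so they hold as well.
\end{proof}

A Poisson pgf $g$ is always allowed. If in addition $R$ contains $e_1,\dots,e_n$, the resulting vector has full support and finite moments of all orders.

\section{Solutions on two and three sites}

\subsection{The bivariate case}

Denote the odds of a coin by $\theta_{ij}=a_{ij}/(1-a_{ij})$. On two sites, no dependence among the coins leads outside the family of trivariate reductions.

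\begin{thm}\label{two}
A pair $X=(X_1,X_2)$ with $\PP(X=0)>0$ solves \eqref{model} if and only if $X=_{(d)}(N_0+\epsilon_1,N_0+\epsilon_2)$, where $N_0,\epsilon_1,\epsilon_2$ are independent counts such that
\begin{equation}\label{power}
\E[s^{N_0}]=\big(\E[s^{\epsilon_2}]\big)^{\theta_{12}}=\big(\E[s^{\epsilon_1}]\big)^{\theta_{21}},\qquad 0\le s\le1 .
\end{equation}
\end{thm}

\begin{proof}
By (b), $\kappa$ vanishes off the axes and the diagonal. So $F=g_1(z_1)g_2(z_2)h(z_1z_2)$ for a series $h$ with $h(0)=1$. The coefficients of $h$ are the diagonal coefficients of $F_1=g_2(z_2)h(z_1z_2)$, hence they are non-negative and summable. Condition (c) at site $1$ reads $\kappa(k,k)=\theta_{12}\kappa(0,k)$, that is, $h=g_2^{\theta_{12}}$. In the same way, $h=g_1^{\theta_{21}}$. Normalizing at $s=1$ gives \eqref{power}. The converse is Lemma \ref{shock} for $e_1,e_2,e_1+e_2$ with weights $1/\theta_{21},1/\theta_{12},1$.
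\end{proof}

The Poisson and NB solutions in Corollary 2 and Theorem 4 of \cite{lusun2025} are two instances of \eqref{power}. Once the reduction is given, \eqref{power} is the classical condition for linear regression in a one-factor structure [see \cite{kagan1973}].

\subsection{The trivariate case}

A third site imposes an arithmetic constraint on the probabilities.

\begin{thm}\label{three}
Consider a regular solution on any graph, and let $1$ and $3$ be two non-adjacent neighbours of site $2$. Put
$$
\theta=\frac{a_{12}}{1-a_{12}},\qquad u=\frac{a_{23}}{1-a_{21}} .
$$
\noindent $i)$ If $\epsilon_2$ has finite moments of all orders, then $\theta$ or $u$ is an integer.

\noindent $ii)$ If $a_{21}+a_{23}<1$, then $\theta$ is an integer, so that $a_{12}\ge1/2$. Moreover, the pgf of $\epsilon_2$ then has a finite radius of convergence.
\end{thm}

\begin{proof}
The proof is given in Appendix \ref{proofthree}.
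\end{proof}

The idea is that (b) and (c) determine $\kappa$ on the slice $x_3=1$, up to a factor, as a pair of hypergeometric sequences. Unless they terminate, they decay polynomially with opposite signs, and light tails cannot offset the negative one in condition (a). Part $ii)$ needs no moment assumption because the inequality $a_{21}+a_{23}<1$ itself forces light tails.

\begin{cor}\label{sym}
In a regular solution, the innovations are identically distributed if and only if $a_{ij}=a_{ji}$ for all $i,j$. In that case $\Gamma$ is finite, and
\begin{equation}\label{sumone}
a_{ji}+a_{jk}\ge1\quad\text{whenever $i$ and $k$ are distinct non-adjacent neighbours of $j$.}
\end{equation}
\end{cor}

\begin{proof}
By Lemma \ref{restrict}, relation \eqref{power} holds on each edge. The pgf's are not constant and $\Gamma$ is connected, so the equivalence follows. If \eqref{sumone} failed, Theorem \ref{three} $ii)$, applied in both directions, would give $a_{ij}\ge1/2$ and $a_{kj}\ge1/2$. By symmetry, \eqref{sumone} would hold after all.

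If $\Gamma$ were infinite, K\"onig's lemma would provide a path $0,1,2,\dots$ with site $k$ at distance $k$ from site $0$. Put $a_k=a_{k,k+1}$, $m_k=\E[X_k]$ and $b=\E[\epsilon_0]>0$. By \eqref{sumone} and \eqref{weak},
$$
(a_{k-1}+a_k)m_k\ \ge\ m_k\ \ge\ b+a_{k-1}m_{k-1}+a_km_{k+1},\qquad k\ge1 .
$$
Thus $a_k(m_{k+1}-m_k)$ decreases by at least $b$ at each step. Since $0<a_k<1$, we get $m_{k+1}-m_k\to-\infty$, which is impossible for non-negative $m_k$.
\end{proof}

\section{Characterization of the compatible graphs under a common probability}

Throughout this section, $a_{ij}=\alpha$ for all $i\sim j$.

\subsection{The general case}

For a finite connected graph, let $W$ be the adjacency matrix, $\lambda_{\max}$ its largest eigenvalue, and $C=2I-W$. Let $s_i$ be the linear map that replaces $x_i$ by $T_i(x)-x_i$ and leaves $x_{-i}$ unchanged. We use two known results.
\begin{itemize}
\item We have $\lambda_{\max}<2$, that is, $C$ is positive definite, if and only if the graph is a Dynkin diagram [see \cite{smith1970} or Section 3.1 of \cite{brouwer2012}].
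\item For a Dynkin diagram, the set of \emph{positive roots} $\Phi^+=\{\beta\in\N^n:\beta'C\beta=2\}$ is finite, and $s_i$ permutes $\Phi^+\setminus\{e_i\}$ [see Sections 10.2 and 12.1 of \cite{humphreys1972}].
\end{itemize}

\begin{thm}\label{main}
Model \eqref{model} has a regular solution for some $\alpha\in(0,1)$ if and only if $\Gamma$ is complete or a Dynkin diagram. For a given $\alpha$, it has a light-tailed solution if and only if one of the following holds.

\noindent\textbf{Case} $i)$ $\Gamma$ is the complete graph on $n$ sites and $\alpha<1/(n-1)$.

\noindent\textbf{Case} $ii)$ $\Gamma$ is a Dynkin diagram and $\alpha=1/2$.

\noindent\textbf{Case} $iii)$ $\Gamma=\mathsf A_3$ and $\alpha=2/3$.

\noindent In each case there is a solution with full support and Poisson innovations of any common rate. In case $ii)$, the innovations may have any common law that charges $0$, and a solution is
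\begin{equation}\label{root}
X=\sum_{\beta\in\Phi^+}N_\beta\,\beta ,
\end{equation}
where the $N_\beta$ are i.i.d.\ with that law.
\end{thm}

\begin{proof}
\textbf{Necessity.} Consider a regular solution. By Corollary \ref{sym}, $\Gamma$ is finite, and by Lemma \ref{restrict}, $\alpha\lambda_{\max}<1$. For a complete graph, this is case $i)$. Any other connected graph has a site with two non-adjacent neighbours, so \eqref{sumone} gives $\alpha\ge1/2$. Hence $\lambda_{\max}<2$ and $\Gamma$ is a Dynkin diagram.

Suppose further that the solution is light-tailed and $\Gamma$ is not complete. In Theorem \ref{three} we have $u=\theta$, so $\alpha\in\{1/2,2/3,3/4,\dots\}$. If $\alpha\ge2/3$, then $\lambda_{\max}<3/2$. A tree with at least four sites contains $\mathsf A_4$ or $\mathsf D_4$, whose largest eigenvalues $(1+\sqrt5)/2$ and $\sqrt3$ both exceed $3/2$. So $\Gamma=\mathsf A_3$. Then $\alpha<1/\sqrt2<3/4$, which leaves $\alpha=2/3$.

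\textbf{Sufficiency.} By Lemma \ref{shock}, it is enough to exhibit a balanced set whose points on the axes are $e_1,\dots,e_n$, with equal weights.

In case $i)$, take the indicator vectors $1_J$ of all non-empty sets $J$ of sites, with weights
$$
c_J=\prod_{k=1}^{|J|-1}\frac{k\alpha}{1-k\alpha}.
$$
A line parallel to $e_i$ that meets this set off the axis contains exactly two points, $1_J$ and $1_{J\cup\{i\}}$. The weighted average of their $i$-th coordinates is $\alpha|J|$, as required.

In case $ii)$, take $\Phi^+$ with unit weights. For $\beta\ne e_i$, the vector $s_i\beta$ is again a positive root, so $\beta_i\le T_i(\beta)$. Also, $s_i$ preserves each line parallel to $e_i$ and changes the sign of $\beta_i-T_i(\beta)/2$. This gives (c).

In case $iii)$, take the following vectors, where $121$ stands for $(1,2,1)$:
$$
\begin{array}{c|ccccccccccc}
\beta&100&010&001&110&011&111&121&221&122&222&232\\ \hline
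c_\beta&2&2&2&4&4&8&4&2&2&1&2
\end{array}
$$
Condition (b) is clear. In direction $e_1$, the lines are $\{001\}$, $\{010,110\}$, $\{011,111\}$, $\{121,221\}$, $\{122,222\}$ and $\{232\}$. The averages of $\beta_1$ on them are $0,\frac23,\frac23,\frac43,\frac43,2$, which equal $\frac23\beta_2$. In direction $e_2$, the lines $\{100,110\}$, $\{111,121\}$, $\{221\}$ and $\{222,232\}$ have averages $\frac23,\frac43,2,\frac83$, which equal $\frac23(\beta_1+\beta_3)$. All other lines follow by exchanging sites $1$ and $3$.
\end{proof}

\begin{exm}[The triangle]
For $n=3$ and $\alpha<1/2$, case $i)$ gives $X_1=N_1+N_{12}+N_{13}+N_{123}$, and similarly for $X_2$ and $X_3$. The single, double and triple shocks are Poisson with rates
$$
\lambda,\qquad \frac{\lambda\alpha}{1-\alpha},\qquad \frac{2\lambda\alpha^2}{(1-\alpha)(1-2\alpha)} .
$$
This is a multivariate Poisson law, a family whose multiple regressions are not linear in general \citep{mahamunulu1967}. The two counter-examples in Lemma 1 of \cite{lusun2025} omit either the triple shock or the double shocks. Using both kinds in these proportions restores linearity.
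\end{exm}

\begin{exm}[The star $\mathsf D_4$]
With centre $0$ and leaves $1,2,3$, formula \eqref{root} uses twelve i.i.d.\ shocks: $N_1,N_2,N_3,N_*$, and $M_J$ for the eight subsets $J$ of $\{1,2,3\}$. It reads
$$
X_0=2N_*+\sum_JM_J,\qquad X_j=N_j+N_*+\sum_{J\ni j}M_J .
$$
If the shocks have mean $b$, then $\E[X_0\mid X_{-0}]=b+(X_1+X_2+X_3)/2$ and $\E[X_j\mid X_{-j}]=b+X_0/2$.
\end{exm}

\begin{rem}
Case $iii)$ also comes from a root system. Delete the coordinates of the three leaves of $\mathsf E_6$. Three of its $36$ positive roots become zero. The other $33$ become the vectors in the table above, with multiplicities $c_\beta$. So this solution is a trivariate margin of model \eqref{root} on $\mathsf E_6$.
\end{rem}

\subsection{The symmetric case}

We call the thinning \emph{symmetric} if $S_i$ and $T_i(X)-S_i$ have the same law given $X_{-i}$, for every $i$. This holds if the joint law of the coins is unchanged when all of them are turned over. It implies $\alpha=1/2$.

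\begin{thm}\label{unique}
A regular solution has symmetric thinning if and only if $\Gamma$ is a Dynkin diagram and the solution is of the form \eqref{root}.
\end{thm}

\begin{proof}
For $\alpha=1/2$, Corollary \ref{sym} and Lemma \ref{restrict} show that $\Gamma$ is a Dynkin diagram and that the innovations have a common law. The map $z^x\mapsto z^{s_ix}$ is an automorphism of $\mathcal R_i$ that commutes with the logarithm. Symmetry at site $i$ says that it fixes $F_i$, or equivalently that
\begin{equation}\label{reflect}
\kappa(s_ix)=\kappa(x)\quad\text{if } x_{-i}\ne0 \text{ and } x_i\le T_i(x).
\end{equation}
Model \eqref{root} satisfies \eqref{reflect}, because $s_i$ permutes $\Phi^+\setminus\{e_i\}$.

Now let $\kappa$ belong to a symmetric solution, and $\tilde\kappa$ to model \eqref{root} with the same innovations. They agree on the axes. Suppose that they differ somewhere, and choose such a point $x$ with the smallest sum of coordinates. Since
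$$
0<x'Cx=\sum_ix_i\big(2x_i-T_i(x)\big),
$$
there is a site $i$ with $2x_i>T_i(x)$. If $x_i>T_i(x)$, then $\kappa(x)=\tilde\kappa(x)=0$ by (b). Otherwise, \eqref{reflect} shows that they also differ at $s_ix$, whose sum of coordinates is smaller. Both cases contradict the choice of $x$.
\end{proof}

\section{Unequal thinning probabilities}

\subsection{Identically distributed innovations}

Spatial models often let the probability depend on the direction, while keeping one law for the innovations. Among triangle-free graphs, this freedom adds nothing to the list.

\begin{thm}\label{iid}
Consider model \eqref{model} with arbitrary $a_{ij}$ and identically distributed innovations.

\noindent $i)$ If a regular solution exists, then $\Gamma$ is finite and has no induced cycle of length four or more. If also $\sum_ja_{ij}<1$ for all $i$, then $\Gamma$ is complete.

\noindent $ii)$ A triangle-free graph carries a regular solution for some choice of the $a_{ij}$ if and only if it is a Dynkin diagram.
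\end{thm}

\begin{proof}
The proof is given in Appendix \ref{proofiid}.
\end{proof}

\begin{exm}[Multilateral combined INAR model]
In eq.~(14) of \cite{weiss2026}, a site $i\in\mathbb Z^2$ selects one neighbour $j$ with probability $\phi_{j-i}$, thins $X_j$ binomially with parameter $\alpha<1$, and adds an innovation $\epsilon$ whose law is the same at all sites. Take positive weights $\phi$ on the four or eight nearest neighbours. This is model \eqref{model} with $a_{ij}=\alpha\phi_{j-i}$. Suppose that $\epsilon$ charges $0$ and $1$, as it does in their Poisson and NB versions. Then $\PP(X_i=0\mid X_{-i})>0$ almost surely, so by induction every finite set of counts vanishes with positive probability. By Theorem \ref{iid}, no field with finite means has these conditional distributions, whether stationary or not.
\end{exm}

\begin{rem}
Theorem \ref{three} $ii)$ also applies when the innovations differ between sites. First, if all $a_{ij}<1/2$, then a regular solution can exist only on a complete graph. Second, \eqref{sumone} holds for Poisson innovations with arbitrary rates, since their pgf's are entire. Induced cycles of length four or more are then excluded, as in Appendix \ref{proofiid}.
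\end{rem}

\subsection{Some counter-examples}

We now show that three of our hypotheses cannot be removed. Each example is a balanced set, as can be checked line by line in the same way as case $iii)$ of Theorem \ref{main}. We use it with Poisson shocks.

\begin{exm}[Innovations that skip the value one]
On $\mathsf A_3$, let $\alpha=p/q$ be any rational number in $(1/2,1/\sqrt2)$, and put $\theta=\alpha/(1-\alpha)$. Give weight $1$ to each $pe_i$, weight $\theta$ to $(p,p,0)$ and $(0,p,p)$, weight $\theta^2$ to $(p,p,p)$, and weight $\theta^2\alpha(2\alpha-1)/(1-2\alpha^2)$ to $(p,q,p)$. This gives a solution whose innovations are multiples of $p$. So the list of probabilities in Theorem \ref{main} depends on the condition $\PP(\epsilon_i=1)>0$.
\end{exm}

\begin{exm}[Innovations with different laws]\label{star}
Take the star with four leaves, which is not a Dynkin diagram. Let the coins received by the centre have probability $1/2$, and those received by a leaf probability $1/3$. Write the centre first. Give weight $24$ to the unit vector of each leaf, and weight $48\cdot2^{-|J|}$ to $(1;1_J)$ for each set $J$ of leaves. Give weights $2$, $3$ and $1$ to
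$$
(3;1,1,1,0),\qquad(3;1,1,1,1),\qquad(3;1,1,1,3),
$$
respectively, and to the vectors obtained from them by permuting the leaves. This gives a regular solution. So Theorem \ref{iid} $ii)$ fails when the innovations are not identically distributed.
\end{exm}

\begin{exm}[A triangle with a pendant site]\label{paw}
Join sites $1,2,3$ to each other with probability $1/3$, and join site $4$ to site $3$ with probability $2/3$, in both directions. Give weight $2$ to the unit vectors and to $1110$, $1011$, $0111$, $1121$. Give weight $1$ to $1100$, $1010$, $0110$, $1122$, and weight $4$ to $0011$, $1111$. Lemma \ref{shock} yields \eqref{weak}, with identically distributed innovations.

Site $3$ has unequal probabilities, so we still have to construct its coins. Given the number of shocks on each line parallel to $e_3$, the shocks fall independently on the points of their line. Each adds to $S_3$ one of at most two consecutive integers, with mean equal to the sum of the probabilities of the coins it brings. Systematic sampling produces coins with the required margins and with such a sum. So graphs that are neither complete nor Dynkin do occur once triangles and unequal probabilities are both allowed.
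\end{exm}

\section{Conclusion}

Dependence among the coins does extend the thinning specification beyond two sites, but for a common probability only to complete graphs and Dynkin diagrams. On these graphs, the trivariate reduction has explicit extensions that are easy to simulate and have linear conditional expectations. On the usual spatial lattices with identically distributed or Poisson innovations, no thinning operator gives a regular solution. A compatible model with linear conditional expectations must then give up the independence of the innovation, or allow one unit to contribute more than one.

Two questions remain open. First, on a Dynkin diagram with at least three sites, we do not know whether innovations with an infinite moment allow further values of $\alpha$ in $(1/2,1/\lambda_{\max})$. Second, Examples \ref{star} and \ref{paw} show that more graphs appear for general $a_{ij}$, and we have not determined all of them.

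\begin{thebibliography}{99}

\bibitem[Arnold et~al.(2001)]{arnold2001} Arnold, B.~C., Castillo, E., and Sarabia, J.~M. (2001). Conditionally specified distributions: an introduction. \emph{Statistical Science}, 16:249--274.

\bibitem[Besag(1974)]{besag1974} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society, Series B}, 36:192--236.

\bibitem[Br\"ann\"as and Hellstr\"om(2001)]{brannas2001} Br\"ann\"as, K. and Hellstr\"om, J. (2001). Generalized integer-valued autoregression. \emph{Econometric Reviews}, 20:425--443.

\bibitem[Brouwer and Haemers(2012)]{brouwer2012} Brouwer, A.~E. and Haemers, W.~H. (2012). \emph{Spectra of Graphs}. Springer.

\bibitem[Bryc(1995)]{bryc1995} Bryc, W. (1995). \emph{The Normal Distribution: Characterizations with Applications}. Lecture Notes in Statistics 100. Springer.

\bibitem[Feigin(2009)]{feigin2009} Feigin, M.~V. (2009). Trigonometric solutions of WDVV equations and generalized Calogero--Moser--Sutherland systems. \emph{SIGMA}, 5:088.

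\bibitem[Humphreys(1972)]{humphreys1972} Humphreys, J.~E. (1972). \emph{Introduction to Lie Algebras and Representation Theory}. Springer.

\bibitem[Joe(1996)]{joe1996} Joe, H. (1996). Time series models with univariate margins in the convolution-closed infinitely divisible class. \emph{Journal of Applied Probability}, 33:664--677.

\bibitem[Kagan et~al.(1973)]{kagan1973} Kagan, A.~M., Linnik, Yu.~V., and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem[Karlis et~al.(2024)]{karlis2024} Karlis, D., Chutoo, A., Mamode Khan, N., and Jowaheer, V. (2024). The multilateral spatial integer-valued process of order 1. \emph{Statistica Neerlandica}, 78:4--24.

\bibitem[Lu and Sun(2025)]{lusun2025} Lu, Y. and Sun, W. (2025). Linear type conditional specifications for multivariate count variables. arXiv:2502.20227.

\bibitem[Mahamunulu(1967)]{mahamunulu1967} Mahamunulu, D.~M. (1967). A note on regression in the multivariate Poisson distribution. \emph{Journal of the American Statistical Association}, 62:251--258.

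\bibitem[Risti\'c et~al.(2013)]{ristic2013} Risti\'c, M.~M., Nasti\'c, A.~S., and Mileti\'c Ili\'c, A.~V. (2013). A geometric time series model with dependent Bernoulli counting series. \emph{Journal of Time Series Analysis}, 34:466--476.

\bibitem[Smith(1970)]{smith1970} Smith, J.~H. (1970). Some properties of the spectrum of a graph. In \emph{Combinatorial Structures and their Applications}, pages 403--406. Gordon and Breach.

\bibitem[Wei{\ss} and Silbernagel(2026)]{weiss2026} Wei{\ss}, C.~H. and Silbernagel, A. (2026). A class of higher-order INAR random fields for Poisson counts and beyond. arXiv:2605.14796.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{three}}\label{proofthree}

By Lemma \ref{restrict}, we may assume that $\Gamma$ is the path $1,2,3$. Theorem \ref{two}, applied given $X_3=0$, shows that
$$
F(z_1,z_2,0)=g_1(z_1)g_2(z_2)h(z_1z_2),\qquad h(s)=g_2(s)^{\theta}=\sum_kh_ks^k,\qquad h_k\ge0 .
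$$

\paragraph{The slice $x_3=1$.}
By (b) at sites $1$ and $2$, $\kappa(x_1,x_2,1)$ vanishes unless $x_1\le x_2\le x_1+1$. Put
$$
U_k=\kappa(k,k,1),\qquad V_k=\kappa(k,k+1,1),\qquad w=\frac{1-a_{23}}{1-a_{21}}>0 .
$$
Regularity gives $U_0=\PP(\epsilon_3=1)/\PP(\epsilon_3=0)>0$. We apply (c) at site $2$ with $(x_1,x_3)=(k,1)$, and at site $1$ with $(x_2,x_3)=(k+1,1)$:
\begin{align*}
(k-a_{21}k-a_{23})U_k+(k+1-a_{21}k-a_{23})V_k&=0,\\
\big(k-a_{12}(k+1)\big)V_k+(1-a_{12})(k+1)U_{k+1}&=0 .
\end{align*}
Hence
\begin{equation}\label{ladder}
V_k=\frac{u-k}{w+k}\,U_k,\qquad U_{k+1}=\frac{\theta-k}{k+1}\,V_k,\qquad k\ge0 .
\end{equation}

Let $U(s)=\sum_kU_ks^k$ and $V(s)=\sum_kV_ks^k$. The coefficient of $z_3$ in $F$ is $F(z_1,z_2,0)$ times the coefficient of $z_3$ in $\log F$, that is,
$$
g_1(z_1)\,g_2(z_2)\,h(z_1z_2)\big[U(z_1z_2)+z_2V(z_1z_2)\big].
$$
Recall that $g_1(0)=g_2(0)=1$. Dividing by $g_1$, we see that the coefficient of $z_1^kz_2^kz_3$ in $F_1$ is the coefficient of $s^k$ in $hU$. Dividing instead by $g_2$, we see that the coefficient of $z_1^kz_2^{k+1}z_3$ in $F_2$ is that of $s^k$ in $hV$. By (a),
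\begin{equation}\label{positive}
\sum_{j=0}^kh_jU_{k-j}\ge0,\qquad \sum_{j=0}^kh_jV_{k-j}\ge0,\qquad k\ge0 .
\end{equation}

\paragraph{Proof of $i)$.}
The function $g_2$ is at least $1$ on $[0,1)$, and all its derivatives are bounded there. The same is then true of $h=g_2^\theta$. Since $h_j\ge0$, it follows that $\sum_jj^rh_j<\infty$ for every $r>0$.

Suppose that neither $u$ nor $\theta$ is an integer. By \eqref{ladder} and Stirling's formula,
$$
U_k=U_0\prod_{l=0}^{k-1}\frac{(l-u)(l-\theta)}{(l+w)(l+1)}\sim c\,k^{-\gamma},\qquad V_k\sim-c\,k^{-\gamma},
$$
where $\gamma=u+\theta+w+1$ and $c\ne0$. For $0\le j\le k$ we have $1+k\le(1+j)(1+k-j)$. So $k^\gamma|U_{k-j}|$ and $k^\gamma|V_{k-j}|$ are bounded by a constant times $(1+j)^\gamma$. By dominated convergence,
$$
k^\gamma\sum_{j=0}^kh_jU_{k-j}\to c\,h(1),\qquad k^\gamma\sum_{j=0}^kh_jV_{k-j}\to-c\,h(1).
$$
One of these limits is negative, which contradicts \eqref{positive}.

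\paragraph{Light tails when $a_{21}+a_{23}<1$.}
Let $t(K)=\max_i\PP(X_i>K)$ for $K>0$. We shall bound $\PP(X_1>K,X_3>K)$ from both sides to obtain a quadratic inequality for $t$. Inequalities of this kind are a standard route to integrability in characterization problems [see e.g.\ Section 1.3 of \cite{bryc1995}].

Let $\eta=\frac12\min_{i\sim j}a_{ij}$. Given $X_{-i}$, the coins that site $i$ receives from a neighbour $j$ have a sum in $[0,X_j]$ with mean at least $2\eta X_j$. Therefore
\begin{equation}\label{spread}
\PP(X_i\ge\eta X_j\mid X_{-i})\ge\eta,\qquad i\sim j .
\end{equation}
With $i=2$, this gives $\PP(X_2>\eta K)\ge\eta\,t(K)$. Applying \eqref{spread} next with $i=3$ and then with $i=1$, we get
\begin{equation}\label{lower}
\PP(X_1>\eta^2K,\ X_2>\eta K,\ X_3>\eta^2K)\ge\eta^3t(K).
\end{equation}

For the upper bound, choose $\delta>0$ with $a_{21}+a_{23}<1-\delta$, and let $M=\max(X_1,X_3)$. Markov's inequality for $S_2$ and the independence of $\epsilon_2$ give
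$$
\PP\big(X_2\le(1-\delta)M\mid X_1,X_3\big)\ \ge\ \eta':=\Big(1-\frac{a_{21}+a_{23}}{1-\delta}\Big)\PP(\epsilon_2=0)>0 .
$$
If $M>K$ and $X_2\le(1-\delta)M$, then $X_1-X_2>\delta K$ or $X_3-X_2>\delta K$. Since $S_1\le X_2$,
$$
\PP(X_1-X_2>\delta K\mid X_2,X_3)\le\PP(\epsilon_1>\delta K)\le t(\delta K),
$$
and the same holds with sites $1$ and $3$ exchanged. Consequently,
\begin{align}
\eta'\,\PP(X_1>K,X_3>K)&\le\PP(X_1-X_2>\delta K,\ X_3>K)+\PP(X_3-X_2>\delta K,\ X_1>K)\nonumber\\
&\le2\,t(\delta K)^2 .\label{upper}
\end{align}

Together, \eqref{lower} and \eqref{upper} give $t(LK)\le B\,t(K)^2$ for all $K>0$, where $L=1/(\delta\eta^2)$ and $B=2/(\eta'\eta^3)$. Choose $K_0$ with $B\,t(K_0)\le1/2$. By induction, $B\,t(L^kK_0)\le2^{-2^k}$. So $X_2$, and hence $\epsilon_2$, has finite moments of all orders.

\paragraph{Proof of $ii)$.}
By the previous step, part $i)$ applies. The assumption $a_{21}+a_{23}<1$ means that $0<u<1$, so $\theta$ is a positive integer. By \eqref{ladder}, $U$ and $V$ are then polynomials of degree exactly $\theta$, and
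$$
\frac{V_\theta}{U_\theta}=\frac{u-\theta}{w+\theta}<0 .
$$
Thus one of $U(s)$ and $V(s)$ is negative for large $s$. If $g_2$ were entire, then $h=g_2^\theta$ would be entire too, and \eqref{positive} would give $h(s)U(s)\ge0$ and $h(s)V(s)\ge0$ for all $s>0$. This is impossible because $h(s)>0$. \qed

\subsection{Proof of Theorem \ref{iid}}\label{proofiid}

\paragraph{Proof of $i)$.}
By Corollary \ref{sym}, $\Gamma$ is finite, the $a_{ij}$ are symmetric, and \eqref{sumone} holds. If $\Lambda$ were an induced cycle of length at least four, every row sum of $A_\Lambda$ would be at least $1$. This contradicts Lemma \ref{restrict}. If $\Gamma$ is not complete, some site has two non-adjacent neighbours, and its row sum is at least $1$.

\paragraph{Proof of $ii)$.}
Dynkin diagrams carry solutions by Theorem \ref{main}. Conversely, a triangle-free graph with a regular solution is a finite tree, by $i)$. A finite tree that is not a Dynkin diagram contains one of the following extended Dynkin diagrams $\Lambda$ [see Section 3.1 of \cite{brouwer2012}]. Each comes with positive marks $(y_i)$ satisfying $Wy=2y$, where $W$ is now the adjacency matrix of $\Lambda$.
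\begin{itemize}
\item $\widetilde{\mathsf D}$: a path of one or more sites marked $2$, with two leaves marked $1$ attached at each end. If the path is a single site, it carries all four leaves.
\item $\widetilde{\mathsf E}_6,\widetilde{\mathsf E}_7,\widetilde{\mathsf E}_8$: three arms with a common centre. Along an arm, the marks are $c,2c,\dots,kc$ from the leaf to the centre. The pairs $(c,k)$ are $(1,3),(1,3),(1,3)$ for $\widetilde{\mathsf E}_6$, then $(1,4),(1,4),(2,2)$ for $\widetilde{\mathsf E}_7$, and $(1,6),(2,3),(3,2)$ for $\widetilde{\mathsf E}_8$.
\end{itemize}

For each edge $e=\{i,j\}$ of $\Lambda$, we split $y_iy_j=t_{i,e}+t_{j,e}$ into two non-negative shares. In $\widetilde{\mathsf D}$, leaves take the share $0$, and every other site takes the share $2$ of each of its edges. In the other diagrams, the $l$-th site of an arm takes the share $c^2\lfloor l^2/2\rfloor$ of each edge of that arm that contains it. This is a valid split, because $\lfloor l^2/2\rfloor+\lfloor(l+1)^2/2\rfloor=l(l+1)$. The centre then has the shares $(4,4,4)$, $(8,8,8)$ or $(18,16,18)$. In all cases, no share of a site exceeds the sum of its other shares.

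Put $d_e=a_{ij}-1/2$ for $e=\{i,j\}$. By \eqref{sumone}, $d_e+d_f\ge0$ for any two distinct edges with a common site. We claim that $\sum_{f\ni i}t_{i,f}d_f\ge0$ at each site $i$. This is clear if no term is negative. If $d_e<0$ for an edge $e\ni i$, then
$$
\sum_{f\ni i}t_{i,f}d_f\ \ge\ |d_e|\Big(\sum_{f\ni i,\,f\ne e}t_{i,f}-t_{i,e}\Big)\ \ge\ 0 .
$$
Summing over the sites gives $\sum_{e=\{i,j\}}d_e\,y_iy_j\ge0$, that is,
$$
y'A_\Lambda y\ \ge\ \tfrac12\,y'Wy=y'y .
$$
The symmetric matrix $A_\Lambda$ thus has an eigenvalue at least $1$, which contradicts Lemma \ref{restrict}. \qed

\end{document}
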